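# Tightness of Graph-based Statistics on Arbitrary Graphs and up to the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the two basic processes of graph-based change-point detection are tight under the permutation null distribution. Earlier results concern the trimmed space $D[\epsilon,1-\epsilon]$ and impose conditions on the graph. We show that on this space no condition is needed, even with arbitrary real edge weights. We then remove the trimming. For every sequence of graphs and every continuous boundary weight that is monotone towards the endpoints, we give an explicit integral test that is necessary and sufficient for tightness on $D[0,1]$. A weight works for all graphs exactly when it dominates $\log\log(1/u)$ for the weighted edge-count process, or $\sqrt{\log\log(1/u)}$ for the difference process. At these critical rates we prove a law of the iterated logarithm that is uniform over all graphs and has the sharp constant.

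## 1. Introduction

A change-point test asks whether the distribution of a sequence of observations changes at an unknown time. The graph-based tests of Chen and Zhang (2015) and Chu and Chen (2019) use only a similarity graph on the observations, so they apply to high-dimensional and non-Euclidean data. They maximize standardized edge counts over candidate change-points. Convergence of finite-dimensional distributions does not control such a maximum, and tightness is needed as well.

Chu and Chen (2023, Theorems 3.1 and 3.2) proved tightness of the two basic processes, $Z_w$ and $Z_{\rm diff}$, on $D[\epsilon,1-\epsilon]$. For a graph with $|G|\asymp kn$ edges, $k\gtrsim1$, and degrees $|G_i|$, their respective conditions are
$$\sum_i|G_i|^2=o(kn^2),\qquad \sum_i|G_i|^2-4|G|^2/n\gtrsim k^2.\tag{1}$$
Wu, Cai, Chen and Zhou (2026) recently treated weighted graphs by a martingale method. They obtain a Gaussian process limit when no centred degree and no eigenvalue of the doubly centred weight matrix dominates. They also give a spectral approximation when boundedly many eigenvalues dominate but no single node does. Both papers restrict the graph, and both discard a fixed fraction of the candidates at each end of the sequence.

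In this paper we remove both restrictions. On the trimmed interval, the basic processes are jointly tight for every sequence of graphs. Our main result is a necessary and sufficient condition for their tightness on all of $[0,1]$, with or without a boundary weight. It involves the Euclidean and spectral norms of a truncation of the graph, and it does not require a Gaussian limit.

Several classical results are close to ours. Integral tests for weighted empirical processes are due to Chibisov (1964) and O'Reilly (1974). Shorack (1991) and Einmahl and Mason (1992) gave weighted approximations for sums sampled without replacement, which apply to $Z_{\rm diff}$ under moment conditions on the degrees. Bertoin, Doney and Maller (2008) found a test in terms of a truncated variance for a fixed Lévy process at small times. For a fixed degenerate $U$-statistic, the $\log\log$ rate and the role of the operator norm are known; see Dehling (1989) and Giné, Kwapień, Latała and Zinn (2001). Our truncation is modelled on the one in the latter paper. The idea of summing normal approximation errors along geometric times is taken from Heyde (1969).

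Section 2 recalls the statistics, Section 3 states the results, and Section 4 contains the proofs.

## 2. Review of the graph-based framework

A graph $G$ on $n\ge4$ nodes is given by real weights $\omega_{ij}=\omega_{ji}$, $i\ne j$. It is *simple* if all weights are 0 or 1. Put $|G_i|=\sum_{j\ne i}\omega_{ij}$ and $|G|=\sum_{i<j}\omega_{ij}$. Under the permutation null distribution, the graph is fixed and its nodes are put in a uniformly random order. Let $\Pi_t$ be the set of the first $t$ nodes.

Let $R_1(t)$, $R_2(t)$ and $R_0(t)$ be the total weights of the pairs inside $\Pi_t$, inside its complement, and between the two. Define
$$R_w(t)=\frac{n-t-1}{n-2}R_1(t)+\frac{t-1}{n-2}R_2(t),\qquad R_{\rm diff}(t)=R_1(t)-R_2(t).$$
Standardizing $R_w$, $R_{\rm diff}$ and $-R_0$ to mean zero and variance one gives $Z_w$, $Z_{\rm diff}$ and the original edge-count statistic $Z$. A statistic is set to zero at any $t$ where its variance vanishes. The generalized and max-type statistics are $S=Z_w^2+Z_{\rm diff}^2$ and $M=\max(|Z_{\rm diff}|,Z_w)$.

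### 2.1 Notation

We consider sequences of graphs with $n\to\infty$ and usually suppress the index $n$. The letter $C$ denotes an absolute constant, which may change from line to line; subscripts show any further dependence. We write $(t)_m=t(t-1)\cdots(t-m+1)$, $L(u)=\log\log(1/u)$ and $x_I=\prod_{i\in I}x_i$. The notation $O(\cdot)$ means an upper bound only. Spaces of càdlàg functions carry the Skorokhod $J_1$ topology.

## 3. Tightness of basic processes

### 3.1 Null distributions of the basic processes

We start from the Hoeffding decomposition of the weights, which is also used by Wu et al. (2026). Set
$$b_i=|G_i|-\frac{2|G|}n,\qquad h_{ij}=\omega_{ij}-\frac{2|G|}{n(n-1)}-\frac{b_i+b_j}{n-2},$$
so that $\sum_ib_i=0$ and $\sum_{j\ne i}h_{ij}=0$. Let
$$V_G=\sum_ib_i^2,\qquad H_G=\sum_{i<j}h_{ij}^2=\sum_{i<j}\omega_{ij}^2-\frac{2|G|^2}{n(n-1)}-\frac{V_G}{n-2}.$$
With $T_1=\sum_{i\in\Pi_t}b_i$ and $T_2=\sum_{\{i,j\}\subset\Pi_t}h_{ij}$, the zero sums give
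$$R_1-\mathbf ER_1=T_2+\frac{t-1}{n-2}T_1,\qquad R_2-\mathbf ER_2=T_2-\frac{n-t-1}{n-2}T_1.\tag{2}$$
Thus $T_1$ and $T_2$ are the centred versions of $R_{\rm diff}$ and $R_w$. Statements about $Z_{\rm diff}$ presuppose $V_G>0$, and statements about $Z_w$ presuppose $H_G>0$. Otherwise the corresponding count is deterministic.

The sum of $h_eh_{e'}$ over ordered couples of pairs with exactly one common node is $-2H_G$, and over disjoint pairs it is $H_G$. Hence $\mathbf ET_2^2=H_G(p_2-2p_3+p_4)$, where $p_m=(t)_m/(n)_m$. Likewise $\mathbf ET_1^2=V_G(p_1-p_2)$ and $\mathbf ET_1T_2=0$.

We treat the two processes together, indexed by their degree $d$:

- For $d=1$, let $Z_1=Z_{\rm diff}$ and $a_{\{i\}}=b_i/\sqrt{V_G}$.
- For $d=2$, let $Z_2=Z_w$ and $a_{\{i,j\}}=h_{ij}/\sqrt{H_G}$.

In both cases $\sum_Ia_I^2=1$, and
$$Z_d(t)=\frac{F(\mathbf 1_{\Pi_t})}{\sqrt{\pi_d(t)}},\qquad F(x)=\sum_{|I|=d}a_Ix_I,\qquad \pi_d(t)=\frac{(t)_d(n-t)_d}{(n)_{2d}}.$$
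The form $F$ is *shift invariant*: adding one constant to all coordinates does not change it. Also
$$\tfrac18(t/n)^d\le\pi_d(t)\le(t/n)^d\qquad(d\le t\le n/2).\tag{3}$$

For nonempty $J$ with $|J|\le d$, and for $|I|=d$, define
$$r_J=\Big(\sum_{I\supseteq J}a_I^2\Big)^{1/2},\qquad s_I=\max_{\emptyset\ne J\subseteq I}r_J^{2/|J|}.$$
We call $s_I$ the *scale* of $I$. It equals $a_i^2$ for $d=1$ and $\max(r_i^2,r_j^2,|a_{ij}|)$ for $d=2$. Truncation at scale $v$ deletes the hubs and the heavy pairs:
$$F_v(x)=\sum_{s_I\le v}a_Ix_I,\qquad \sigma(v)^2=\sum_{s_I\le v}a_I^2.$$
For $d=2$, let $\rho(v)$ be the spectral norm of the symmetric matrix $A_v=(a_{ij}1\{s_{ij}\le v\})$ with zero diagonal, so that $\rho(v)\le\sqrt2\,\sigma(v)$. For $d=1$, let $\rho(v)=0$. Finally, for $x>0$ put
$$\psi(v,x)=\frac{x^2}{\sigma(v)^2+\rho(v)x},$$
with $\psi=\infty$ when $\sigma(v)=0$.

### 3.2 Main results

**Theorem 3.1.** *For every sequence of graphs and every $\epsilon\in(0,1/2)$, the pair $(Z_{\rm diff}(\lfloor nu\rfloor),Z_w(\lfloor nu\rfloor))$ is tight on $D([\epsilon,1-\epsilon],\mathbb R^2)$. Consequently $S(\lfloor nu\rfloor)$ and $M(\lfloor nu\rfloor)$ are tight on $D[\epsilon,1-\epsilon]$.*

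A *boundary weight* is a continuous function $q:(0,1)\to[1,\infty)$ that is nonincreasing on $(0,1/2]$ and satisfies $q(u)=q(1-u)$. The choice $q\equiv1$ is allowed. Put
$$Z_d^q(u)=\frac{Z_d(\lfloor nu\rfloor)}{q(\lfloor nu\rfloor/n)},\qquad 0\le u\le1,$$
with value zero when $\lfloor nu\rfloor\in\{0,n\}$.

**Theorem 3.2.** *Let $d\in\{1,2\}$, let $q$ be a boundary weight, and take any sequence of graphs. Define*
$$\mathcal I_n(c,\delta)=\int_0^\delta\exp\Big(-\frac{c\,q(v)^2}{\sigma(v)^2+\rho(v)q(v)}\Big)\frac{dv}v.$$
*Then $Z_d^q$ is tight on $D[0,1]$ if and only if*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal I_n(c,\delta)=0\quad\text{for every }c>0.\tag{4}$$

If (4) holds and the finite-dimensional distributions converge, then the untrimmed scan $\max_{0<t<n}|Z_d(t)|/q(t/n)$ converges in distribution.

The case $q\equiv1$ decides when one may simply take $\epsilon=0$. This is possible for some graphs. For a star and $d=1$, for example, $\mathcal I_n(c,1/2)\le2e^{-cn}\log n$. The next theorem identifies the weights that work for all graphs.

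**Theorem 3.3.** *Let $d\in\{1,2\}$.*

*(a) The process $Z_d^q$ is tight on $D[0,1]$ for every sequence of graphs if and only if $q(u)/L(u)^{d/2}\to\infty$ as $u\downarrow0$.*

*(b) With the supremum taken over all $n$ and all graphs,*
$$\lim_{\delta\downarrow0}\ \sup_{n,G}\ \mathbf P\Big(\max_{1\le t\le n\delta}\frac{|Z_d(t)|}{L(t/n)^{d/2}}>b\Big)=\begin{cases}0,&b>\sqrt2,\\1,&b<\sqrt2.\end{cases}$$

*Necessity in (a) and the value 1 in (b) hold already for one sequence of simple graphs satisfying (1).*

For regular graphs, the test reduces to a condition on one eigenvalue.

**Corollary 3.4.** *Let $G$ be simple and $k$-regular, with $1\le k=k_n\le(n-1)/2$. Let $\ell_n$ be the largest absolute eigenvalue of its adjacency matrix on the orthogonal complement of the constant vectors. Let $q=L^\gamma$ near zero, with $0<\gamma\le1$. Then $Z_2^q$ is tight on $D[0,1]$ if and only if*
$$\gamma>\tfrac12\qquad\text{and}\qquad \frac{\ell_n}{\sqrt{nk}}(\log\log n)^{1-\gamma}\to0.$$

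The statistic $Z$ is a combination of the basic processes, but it need not inherit their tightness, because the coefficients may change abruptly at $t=n/2$.

**Proposition 3.5.** *Suppose $V_G,H_G>0$ and $V_G/H_G=O(n^2)$, and let $\epsilon\in(0,1/2)$. Then $Z(\lfloor nu\rfloor)$ is tight on $D[\epsilon,1-\epsilon]$ if and only if $V_G/H_G=O(1)$.*

For simple graphs satisfying (1), we have $H_G\sim|G|$ and $V_G/H_G=o(n)$. For such graphs, $Z$ is therefore tight exactly when $V_G=O(|G|)$.

We use two standard criteria. Let $w'(x,\delta)$ be the infimum, over partitions with all gaps larger than $\delta$, of the largest oscillation of $x$ on a cell $[t_{i-1},t_i)$.

1. Processes $x_n$ are tight if and only if $\sup|x_n|$ is bounded in probability and $\lim_{\delta\downarrow0}\limsup_n\mathbf P(w'(x_n,\delta)>\eta)=0$ for each $\eta>0$ (Billingsley, 1999, Theorem 13.2).
2. Adapted càdlàg processes $x_n$ on $[0,1]$ with values in a Euclidean space are tight if $\sup|x_n|$ is bounded in probability and $x_n((\tau_n+\theta_n)\wedge1)-x_n(\tau_n)\to0$ in probability for all stopping times $\tau_n\le1$ and constants $\theta_n\downarrow0$ (Aldous, 1978).

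## 4. Proofs of the main results

We first pass to a continuous-time martingale, which gives Theorem 3.1. We then compare this martingale at time $v$ with the truncated form $F_v$ in Gaussian variables. The comparison error need not be small at a given $v$, but its integral against $dv/v$ is bounded uniformly over all graphs. Both directions of Theorem 3.2 rest on this bound.

### 4.1 Continuous time and proof of Theorem 3.1

Generate the random order by independent uniform variables $U_1,\dots,U_n$, with order statistics $U_{(t)}$. Jointly in $t$, these have the law of $E_t/E_{n+1}$, where $E_t$ are the partial sums of independent standard exponential variables. For $K\ge1$ let
$$\Omega_K=\{t/(Kn)\le U_{(t)}\le Kt/n\text{ for all }1\le t\le n\}.$$
The strong law of large numbers gives $\alpha_K:=\sup_n\mathbf P(\Omega_K^c)\to0$ as $K\to\infty$.

Let $\nu(u)=\#\{i:U_i\le u\}$. By shift invariance,
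$$X(u):=F(\mathbf 1_{\Pi_{\nu(u)}})=F\big((1\{U_i\le u\}-u)_i\big),\qquad X(U_{(t)})=\sqrt{\pi_d(t)}\,Z_d(t).$$
The processes $\xi_i(u)=(1\{U_i\le u\}-u)/(1-u)$ are independent martingales on $[0,1)$. They have no common jumps, and $d\langle\xi_i\rangle=1\{U_i\ge u\}(1-u)^{-3}du$. Therefore
$$Y(u)=F(\xi(u))=X(u)/(1-u)^d$$
is a martingale, with $dY=\sum_i\partial_iF(\xi(u-))\,d\xi_i$ and $\|Y(u)\|_2=(u/(1-u))^{d/2}$. Write
$$\bar Y(u)=\frac{Y(u)}{\|Y(u)\|_2},\qquad Y^*(u)=\frac{\sup_{s\le u}|Y(s)|}{\|Y(u)\|_2}.$$

Fix $T\in(1-\epsilon,1)$. The gradient $\nabla F(\xi(u))$ is a vector martingale with second moment $d\,(u/(1-u))^{d-1}$. For stopping times $\tau\le\tau'\le(\tau+\theta)\wedge T$, Doob's inequality gives
$$\mathbf E(Y(\tau')-Y(\tau))^2\le\frac{\theta}{(1-T)^3}\,\mathbf E\sup_{u\le T}|\nabla F(\xi(u))|^2\le C_T\theta.\tag{5}$$
It also gives $\mathbf E\sup_{u\le T}Y(u)^2\le C_T$. By Aldous's criterion, the processes $Y(\cdot\wedge T)$ for $d=1,2$ are jointly tight. Hence so are the processes $X(\cdot\wedge T)$.

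By (5) and Doob's inequality, the oscillation of $Y(\cdot\wedge T)$ on any fixed interval of length $\theta$ has second moment at most $C_T\theta$. Thus subsequential limits have no fixed discontinuities. Since $T$ can be taken arbitrarily close to 1, this also shows that
$$Z_d(t_n)-\bar Y(u)\to0\text{ in probability whenever }t_n/n\to u\in(0,1).\tag{6}$$

Let $\lambda_n$ be the piecewise linear increasing homeomorphism of $[0,1]$ with $\lambda_n(t/n)=U_{(t)}$ for $1\le t<n$. It converges uniformly in probability to the identity, so composing with it does not change subsequential limits. With probability tending to one,
$$X(\lambda_n(u)\wedge T)=F(\mathbf 1_{\Pi_{\lfloor nu\rfloor}})\quad\text{for all }u\le1-\epsilon.$$
Restriction to $[\epsilon,1-\epsilon]$ is almost surely continuous under each limit law. On this interval, $\pi_d(\lfloor nu\rfloor)$ converges uniformly to $(u(1-u))^d>0$. The pair in Theorem 3.1 is therefore relatively compact in law, and hence tight. The statistics $S$ and $M$ are continuous functions of this pair. ∎

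**Lemma 4.1.** *The process $Z_d^q$ is tight on $D[0,1]$ if and only if*
$$\lim_{\delta\downarrow0}\limsup_n\mathbf P\Big(\max_{1\le t\le n\delta}\frac{|Z_d(t)|}{q(t/n)}>\eta\Big)=0\quad\text{for every }\eta>0.\tag{7}$$

*Proof.* If $x(0)=0$, then $\sup_{u\le\delta}|x(u)|\le w'(x,\delta)$. This proves necessity.

For sufficiency, shift invariance gives $F(\mathbf 1_{\Pi^c})=(-1)^dF(\mathbf 1_\Pi)$. So $(|Z_d(n-t)|)_t$ has the law of $(|Z_d(t)|)_t$, and (7) controls both ends. Let $\chi:[0,1]\to[0,1]$ be continuous, equal to 1 on $[3\epsilon,1-3\epsilon]$ and to 0 outside $[2\epsilon,1-2\epsilon]$. By Theorem 3.1, $\chi Z_d^q$ is tight on $D[0,1]$. By (7), $\sup|(1-\chi)Z_d^q|\to0$ in probability as $n\to\infty$ and then $\epsilon\downarrow0$. Now apply the first criterion, using $w'(x+y,\delta)\le w'(x,\delta)+2\sup|y|$. ∎

### 4.2 Comparison with Gaussian forms

Let $g,g'$ be independent standard Gaussian vectors. For $f\in C^3(\mathbb R)$, write $\|f\|=\sup|f'|+\sup|f'''|$. In the next lemma, $F=\sum_{|I|=d}a_Ix_I$ is any form with $d\le2$ and $\sum a_I^2\le2$. It need not be shift invariant. The quantities $r_J,s_I,F_v,\sigma$ are defined as before.

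**Lemma 4.2.** *For $0<\delta<1$ there is a function $\Delta\ge0$ on $(0,\delta]$, depending only on $F$ and $\delta$, such that*
$$\int_0^\delta\Delta(v)\frac{dv}v\le C\big(\sigma(\sqrt\delta)+\delta^{1/4}\big)\tag{8}$$
*and the following holds. Let $v\le\delta$ and $B\ge1$. Let $\zeta_i$ be independent, with mean zero, variance one, $\mathbf E|\zeta_i|\le B\sqrt v$ and $\mathbf E|\zeta_i|^3\le B/\sqrt v$. Then, whenever $\|f\|<\infty$,*
$$|\mathbf Ef(F(\zeta))-\mathbf Ef(F_v(g))|\le CB^2\|f\|\Delta(v).$$

*Proof.* Sums over $J$ run over the nonempty sets with $|J|\le d$ and $r_J>0$. Put $\theta=\sqrt\delta$ and
$$\tilde r_J^2=\sum_{I\supseteq J,\ s_I\le\theta}a_I^2,\qquad z_J=\frac{r_J}{v^{|J|/2}},\qquad \Delta(v)=\sqrt{v/\theta}+\sum_J\tilde r_Jr_J\min(z_J,z_J^{-1}).$$
We have $\sum_Jr_J^2\le6$, $\sum_J\tilde r_J^2\le3\sigma(\theta)^2$ and $\int_0^\infty\min(z_J,z_J^{-1})\,dv/v=4/|J|$. So (8) follows from the Cauchy–Schwarz inequality.

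If all sets in a family $\mathcal A$ contain $J$, then independence and orthogonality give
$$\mathbf E\Big|\sum_{I\in\mathcal A}a_I\zeta_I\Big|=\mathbf E|\zeta_J|\ \mathbf E\Big|\sum_{I\in\mathcal A}a_I\zeta_{I\setminus J}\Big|\le B^2v^{|J|/2}\Big(\sum_{I\in\mathcal A}a_I^2\Big)^{1/2}.$$
Assign each $I$ with $s_I>\theta$ to one subset $J$ with $r_J>\theta^{|J|/2}$. This yields
$$\mathbf E|F(\zeta)-F_\theta(\zeta)|\le B^2\sum_J(v/\theta)^{|J|/2}r_J^2\le6B^2\sqrt{v/\theta}.$$
Next assign each $I$ with $v<s_I\le\theta$ to one subset $J$ with $z_J>1$. This yields
$$\mathbf E|F_\theta(\zeta)-F_v(\zeta)|\le B^2\sum_{z_J>1}v^{|J|/2}\tilde r_J=B^2\sum_{z_J>1}\tilde r_Jr_Jz_J^{-1}.$$

It remains to compare $F_v(\zeta)$ with $F_v(g)$. We replace $\zeta_i$ by $g_i$ one index at a time, following the Lindeberg method for multilinear forms (Rotar', 1979). Every variable involved has third absolute moment at most $2B/\sqrt v$. The form is affine in each coordinate, and the first two moments match. By Taylor's formula, the $i$th replacement therefore costs at most
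$$C\|f\|Bv^{-1/2}\,\mathbf E|\partial_iF_v|^3,$$
where the derivative is evaluated at the current mixture of variables.

This derivative vanishes unless $z_{\{i\}}\le1$. For $d=1$, its absolute value is at most $\tilde r_i$. For $d=2$, we use the inequality of Rosenthal (1970): independent centred variables satisfy $\mathbf E|\sum W_j|^3\le C(\sum\mathbf EW_j^2)^{3/2}+C\sum\mathbf E|W_j|^3$. It gives
$$\mathbf E|\partial_iF_v|^3\le C\tilde r_i^3+CBv^{-1/2}\sum_{j:\,s_{ij}\le v}|a_{ij}|^3.$$
In both cases the total cost is at most
$$CB^2\|f\|\sum_{z_J\le1}v^{-|J|/2}\tilde r_J^3\le CB^2\|f\|\sum_{z_J\le1}\tilde r_Jr_Jz_J.$$
Adding the three errors proves the lemma. ∎

We return to the form of Section 3.1. Its *decoupled form* is $F^\circ=F$ for $d=1$, and $F^\circ(x,y)=\sum_{i\ne j}a_{ij}x_iy_j$ for $d=2$. In the second case, $F^\circ$ is a form in $2n$ variables whose squared coefficients sum to 2, and the term $a_{ij}x_iy_j$ has scale $s_{ij}$. So Lemma 4.2 applies to $F^\circ$, with a function $\Delta^\circ$ that also satisfies (8).

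The truncated Gaussian form for $F$ is $\Gamma_v=F_v(g)$. For $F^\circ$ it is $\Gamma_v^\circ=\Gamma_v$ if $d=1$, and $\Gamma_v^\circ=g^{\mathsf T}A_vg'$ if $d=2$. The following estimates are standard (see Hanson and Wright, 1971, and Latała, 1999). We include their short proof.

**Lemma 4.3.** *For $x>0$, $\rho(v)|\theta|<1$ and an absolute constant $c_0>0$,*
$$\log\mathbf Ee^{\theta\Gamma_v}\le\frac{\theta^2\sigma(v)^2}{2(1-\rho(v)|\theta|)},\tag{9}$$
$$\mathbf E(|\Gamma_v|-x)_+\le\sqrt2\,e^{-\psi(v,x)/4},\qquad \mathbf P(|\Gamma_v^\circ|>x)\ge c_0e^{-4\psi(v,x)}.\tag{10}$$

*Proof.* We may assume $\sigma=\sigma(v)>0$. For $d=1$, (9) is an equality. For $d=2$, $\Gamma_v$ has the law of $\frac12\sum\lambda_j(g_j^2-1)$, where the eigenvalues of $A_v$ satisfy $\sum\lambda_j^2=2\sigma^2$. Then (9) follows from $-\log(1-y)-y\le y^2/(2(1-|y|))$.

Taking $\theta=\pm x/(\sigma^2+\rho x)$ gives $\mathbf P(|\Gamma_v|>x)\le2e^{-\psi/2}$. The Cauchy–Schwarz inequality now gives the first bound in (10).

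For the second bound we use $\mathbf P(|g_1|>y)\ge c_1e^{-y^2}$, with $c_1>0$ absolute. This settles $d=1$. For $d=2$, the variable $\Gamma_v^\circ$ is normal given $g'$, with variance $|A_vg'|^2$. This variance has mean $2\sigma^2$ and second moment at most $12\sigma^4$. By the Paley–Zygmund inequality, it is at least $\sigma^2$ with probability at least $1/12$. It is also at least $\rho^2$ times the square of a standard normal variable. Hence
$$\mathbf P(|\Gamma_v^\circ|>x)\ge\max\big(\tfrac{c_1}{12}e^{-x^2/\sigma^2},\ c_1^2e^{-2x/\rho}\big).$$
Finally, $\min(x^2/\sigma^2,x/\rho)\le2\psi$. ∎

We will also use the elementary bounds
$$\eta^2\psi(v,x)\le\psi(v,\eta x)\le\eta\,\psi(v,x)\qquad(0<\eta\le1).\tag{11}$$
The comparison error will enter through
$$e_n(\delta)=\frac{\sigma(\sqrt\delta)+\delta^{1/4}}{q(\delta)}\le2.$$

**Lemma 4.4.** *If $\limsup_n\mathcal I_n(c,\delta_0)<\infty$ for some $c>0$ and $0<\delta_0\le1/2$, then $\lim_{\delta\downarrow0}\limsup_ne_n(\delta)=0$.*

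*Proof.* For $\sqrt\delta\le v\le\delta_0$, monotonicity of $q$ and $\sigma$ gives $\psi(v,q(v))\le q(\delta)^2/\sigma(\sqrt\delta)^2$. Therefore
$$\mathcal I_n(c,\delta_0)\ge\log(\delta_0/\sqrt\delta)\,\exp\big(-c\,q(\delta)^2/\sigma(\sqrt\delta)^2\big).$$
The logarithm diverges as $\delta\downarrow0$, which forces $\limsup_n\sigma(\sqrt\delta)/q(\delta)\to0$. ∎

### 4.3 Proof of Theorem 3.2: sufficiency

We first prove a maximal inequality. For $K\ge1$, $v\le\delta\le1/(2K)$ and $x,y>0$,
$$\mathbf P(Y^*(Kv)\ge x+2y)\le y^{-1}\mathbf E(|\Gamma_v|-x)_++CK(y^{-1}+y^{-3})\Delta(v).\tag{12}$$
Rescale a fixed smooth symmetric probability density on $[-1,1]$ to $[-y,y]$, and convolve it with $z\mapsto(|z|-x-y)_+/y$. The result $f$ is convex and satisfies
$$(|z|-x-y)_+/y\le f(z)\le(|z|-x)_+/y,\qquad \|f\|\le C(y^{-1}+y^{-3}).$$
By Doob's submartingale inequality, the left side of (12) is at most $\mathbf Ef(\bar Y(u))$, where $u=Kv$. Now $\bar Y(u)=F(\zeta)$ with $\zeta_i=(1\{U_i\le u\}-u)/\sqrt{u(1-u)}$. These variables satisfy $\mathbf E|\zeta_i|\le2\sqrt u$ and $\mathbf E|\zeta_i|^3\le\sqrt{2/u}$. Lemma 4.2 with $B=2\sqrt K$ proves (12).

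Choose $v_0\in(\delta/2,\delta]$ and set $v_k=2^{-k}v_0$. For any measurable $\varphi\ge0$,
$$\int_{\delta/2}^\delta\sum_{k\ge0}\varphi(v_k)\frac{dv_0}{v_0}=\int_0^\delta\varphi(v)\frac{dv}v.\tag{13}$$
If $d\le t\le n\delta/2$, then $v_{k+1}<t/n\le v_k$ for some $k\ge0$, and $q(t/n)\ge q(v_k)$. On $\Omega_K$ we have $U_{(t)}\le Kv_k$. Since $|X|\le|Y|$, (3) gives
$$|Z_d(t)|\le\sqrt8\,(2/v_k)^{d/2}(2Kv_k)^{d/2}\,Y^*(Kv_k)\le12K\,Y^*(Kv_k).$$

Let $0<\eta\le1$. Apply (12) at $v=v_k$ with $x=y=\eta q(v_k)$, sum over $k$, and average over $v_0$ by (13). With (8), (10) and (11), we obtain
$$\mathbf P\Big(\max_{1\le t\le n\delta/2}\frac{|Z_d(t)|}{q(t/n)}>36K\eta\Big)\le\alpha_K+C_{K,\eta}\big(\mathcal I_n(\eta^2/4,\delta)+e_n(\delta)\big).$$
By (4) and Lemma 4.4, the last term vanishes as $n\to\infty$ and then $\delta\downarrow0$. We may take $K$ large and then $\eta$ small, so (7) holds. Lemma 4.1 gives tightness. ∎

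### 4.4 Proof of Theorem 3.2: necessity

Assume (7). Fix $0<\gamma\le1$ and $K\ge1$ with $\alpha_K<1/2$. Set $\eta=\gamma/(32K)$ and let $\delta\le1/(4K^2)$. Take $v_k$ as in Section 4.3, and put
$$u_k=2Kv_k,\qquad y_k=2\eta\,q(v_k)(Ku_k)^{d/2}.$$

*Step 1: from discrete to continuous time.* Suppose that $\Omega_K$ occurs and that $|Z_d(t)|\le\eta q(t/n)$ for all $1\le t\le2K^2\delta n$. We claim that $|X(u_k)|\le y_k/2$ for all $k$.

Let $t=\nu(u_k)$. If $t<d$, then $X(u_k)=0$. Otherwise $U_{(t)}\le u_k$ gives $t/n\le Ku_k\le2K^2\delta\le1/2$. Also $u_k<U_{(t+1)}\le2Kt/n$, so $t/n>v_k$ and $q(t/n)\le q(v_k)$. The claim follows from (3).

*Step 2: independent increments.* Realize $U_i$ as the first point of a Poisson process $N_i$ on $[0,1)$ with mean function $\Lambda(u)=-\log(1-u)$, independently over $i$. Let
$$\tilde X(u)=F\big((N_i(u)-\Lambda(u))_i\big).$$
For $u\le1/2$, the centred variables $N_i(u)-\Lambda(u)$ and $1\{U_i\le u\}-u$ have variances at most $2u$. Their difference has variance at most
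$$\mathbf E(N_i(u)-1)_+^2\le\Lambda(u)^2\le4u^2.$$
Terms with different index sets $I$ are orthogonal, so $\mathbf E(X(u)-\tilde X(u))^2\le Cu^{d+1}$. Chebyshev's inequality and Step 1 give
$$\mathbf P\big(|\tilde X(u_k)|\le y_k\text{ for all }k\ge0\big)\ge1-\phi_n(\delta),\tag{14}$$
where
$$\phi_n(\delta)=\alpha_K+\mathbf P\Big(\max_{1\le t\le2K^2\delta n}\frac{|Z_d(t)|}{q(t/n)}>\eta\Big)+\frac{CK\delta}{\eta^2}.$$
This quantity does not depend on $v_0$. By (7), $\lim_{\delta\downarrow0}\limsup_n\phi_n(\delta)=\alpha_K$.

*Step 3: removing the past.* We use polarization, as in the theory of decoupling (de la Peña and Giné, 1999). Fix $k$ and put $\mu=u_k/2=Kv_k$. Since $\Lambda'\ge1$, the interval $(u_{k+1},u_k]$ contains $d$ disjoint subintervals of $\Lambda$-mass $\mu/2$ each. Condition on all Poisson points outside these subintervals. Then
$$\tilde X(u_k)=F(z+x^1+\dots+x^d),$$
where $z$ is fixed and the $x^l$ have independent Poisson$(\mu/2)$ coordinates.

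Take independent copies $\hat x^l$, and let $\zeta^l=(x^l-\hat x^l)/\sqrt\mu$. For $d=1$,
$$F(z+x^1)-F(z+\hat x^1)=\sqrt\mu\,F^\circ(\zeta).$$
For $d=2$,
$$F(z+x^1+x^2)-F(z+\hat x^1+x^2)-F(z+x^1+\hat x^2)+F(z+\hat x^1+\hat x^2)=\mu F^\circ(\zeta).$$
Each value of $F$ on the left has the conditional law of $\tilde X(u_k)$, and the right side does not involve $z$. Moreover $4y_k\mu^{-d/2}\le\gamma q(v_k)/2$. A union bound shows that the conditional probability of $|\tilde X(u_k)|>y_k$ is at least the deterministic number
$$\beta_k=\tfrac14\mathbf P\big(|F^\circ(\zeta)|>\gamma q(v_k)/2\big).$$

The conditioning determines $\tilde X(u_j)$ for every $j>k$. By successive conditioning, the probability in (14) is at most $\prod_{k\le m}(1-\beta_k)$ for each $m$. Whenever $\phi_n(\delta)<1$, it follows that
$$\sum_{k\ge0}\beta_k\le-\log(1-\phi_n(\delta)).\tag{15}$$

*Step 4: Gaussian comparison.* Each $\sqrt\mu\,|\zeta_i^l|$ is bounded by a Poisson$(\mu)$ variable, and $\mu\le1$. Thus $\mathbf E|\zeta_i^l|\le\sqrt\mu$ and $\mathbf E|\zeta_i^l|^3\le5/\sqrt\mu$. So Lemma 4.2 applies to $F^\circ$ at $v=v_k$, with $B=5\sqrt K$.

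Choose a smooth $f$ with
$$1\{|z|>\gamma q(v_k)\}\le f(z)\le1\{|z|>\gamma q(v_k)/2\},\qquad \|f\|\le C_\gamma/q(\delta).$$
By (10) and (11),
$$4\beta_k\ge c_0e^{-4\gamma\psi(v_k,q(v_k))}-C_{K,\gamma}\Delta^\circ(v_k)/q(\delta).$$
Insert this in (15) and average over $v_0$ by (13). The result is
$$\mathcal I_n(4\gamma,\delta)\le-C\log(1-\phi_n(\delta))+C_{K,\gamma}\,e_n(\delta),\tag{16}$$
where the first constant is absolute.

Since $e_n\le2$, (16) shows that $\limsup_n\mathcal I_n(4\gamma,\delta)$ is finite for small $\delta$. Lemma 4.4 therefore applies, and a second use of (16) gives
$$\lim_{\delta\downarrow0}\limsup_n\mathcal I_n(4\gamma,\delta)\le-C\log(1-\alpha_K).$$
Let $K\to\infty$. Since $\gamma\in(0,1]$ is arbitrary and $\mathcal I_n$ is nonincreasing in $c$, this proves (4). ∎

### 4.5 Proof of Theorem 3.3

*The extremal graph.* Take a clique on $m=\lfloor\sqrt n\rfloor$ nodes and leave the other nodes isolated. Then $|G|\sim n/2$ and $\sum|G_i|^2\sim V_G\sim n^{3/2}$, so (1) holds.

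For $d=1$, we have $\max a_i^2\le1/m$. For $d=2$, we have $H_G\sim m^2/2$, and $h_{ij}\to1$ on the clique. So $a_{ij}\sim\sqrt2/m$ on the clique, and the squares of the other coefficients sum to $o(1)$. In both cases $\max_Is_I\to0$. For $d=2$, the untruncated matrix has spectral norm tending to $\sqrt2$.

*Part (a).* For every graph, $\psi(v,q(v))\ge q(v)^{2/d}/3$. If $q^{2/d}/L\to\infty$, then for each $c>0$ we have $e^{-c\psi(v,q(v))}\le(\log(1/v))^{-2}$ for small $v$, uniformly over graphs. This gives (4).

Conversely, suppose (4) holds for the extremal graph. For fixed $0<u<\delta\le1/2$ and large $n$, this graph has $\psi(v,q(v))\le q(u)^{2/d}$ on $[u,\delta]$. So for each $c>0$ there is a $\delta$ such that
$$e^{-cq(u)^{2/d}}\log(\delta/u)\le1\quad\text{for all }u<\delta.$$
Hence $\liminf_{u\downarrow0}q(u)^{2/d}/L(u)\ge1/c$ for every $c>0$.

*Part (b), $b>\sqrt2$.* Choose $b'>\sqrt2$, $\lambda>1$ and $\eta>0$, depending only on $b$, with $\lambda^4(b'+2\eta)<b$. Fix $\alpha>0$. By the exponential representation in Section 4.1, there is a $t_0$ such that, for every $n$,
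$$\mathbf P(U_{(t)}\le\lambda t/n\text{ for all }t_0<t\le n)\ge1-\alpha.$$
If $t_0$ is large and $\delta$ is small, we also have $\pi_d(t)\ge(t/(\lambda n))^d$ for $t_0<t\le n\delta$. By Chebyshev's inequality, the indices $t\le t_0$ contribute at most $t_0/(b^2L(\delta)^d)$ to the probability in (b).

For the other indices, use the grid $v_k=\lambda^{-k}v_0$ with $v_0\in(\delta,\lambda\delta]$. On the event above, for small $\delta$ and $v_{k+1}<t/n\le v_k$,
$$|Z_d(t)|\le(\lambda^2/v_k)^{d/2}\|Y(\lambda v_k)\|_2\,Y^*(\lambda v_k)\le\lambda^4Y^*(\lambda v_k).$$

Put $x=b'L(v)^{d/2}$ and $y=\eta L(v)^{d/2}$. Combine (9) with the bound
$$\mathbf E(|\Gamma_v|-x)_+\le\theta^{-1}e^{-\theta x}\,\mathbf Ee^{\theta|\Gamma_v|}.$$
Take $\theta=x$ if $d=1$, and a fixed $\theta\in(1/b',1/\sqrt2)$ if $d=2$. For small $v$, this gives $\mathbf E(|\Gamma_v|-x)_+\le C_b(\log(1/v))^{-\beta}$ with some $\beta=\beta(b)>1$.

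Now apply (12) with $K=\lambda$ and with $\lambda\delta$ in place of $\delta$. Sum over the grid and average over $v_0$ as in (13). The probability in (b) is then at most
$$\alpha+\frac{t_0}{b^2L(\delta)^d}+C_b\int_0^{\lambda\delta}(\log(1/v))^{-\beta}\frac{dv}v+\frac{C_b}{L(\lambda\delta)^{d/2}}.$$
This bound depends on neither $n$ nor $G$. Let $\delta\downarrow0$ and then $\alpha\downarrow0$.

*Part (b), $b<\sqrt2$.* Use the extremal graph. Let $\mathbb B$ be a Brownian bridge, and put $\mathbb U(u)=\mathbb B(u)/\sqrt{u(1-u)}$. For $d=1$, the Lindeberg central limit theorem shows that $\bar Y$ converges to $\mathbb U$ in finite-dimensional distributions. For $d=2$, with $\zeta_i$ as in Section 4.3,
$$\bar Y(u)=\frac1{\sqrt2\,m}\Big[\Big(\sum_{i\le m}\zeta_i\Big)^2-\sum_{i\le m}\zeta_i^2\Big]+o_P(1),$$
so the limit is $(\mathbb U^2-1)/\sqrt2$. By (6), $Z_d(\lfloor nu\rfloor)$ has the same limits.

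By the law of the iterated logarithm for $\mathbb B$, each limit process divided by $L(u)^{d/2}$ has upper limit $\sqrt2$ at zero, almost surely. So for every small $\delta$, this ratio exceeds $b$ somewhere on a suitable finite subset of $(0,\delta)$, with probability as close to one as we wish. Finite-dimensional convergence completes the proof. ∎

### 4.6 Proof of Corollary 3.4

Let $p=k/(n-1)\le1/2$. Then $h_{ij}=\omega_{ij}-p$, $H_G=\binom n2p(1-p)\asymp nk$ and $r_i^2=2/n$. All edges have the same scale $s^*\asymp1/(n\sqrt p)$, and $L(s^*)=\log\log n+O(1)$. The non-edges have scale in $[2/n,s^*]$, and their squared coefficients sum to $p$.

The integrand of $\mathcal I_n$ vanishes below $2/n$. On $[2/n,s^*)$ we have $\psi(v,q(v))\ge q(s^*)/(3\sqrt p)$. So this range contributes at most
$$Cp^{-1/2}e^{-cq(s^*)/(3\sqrt p)}\le\frac{C}{c\,q(s^*)}\to0.$$

For $v\ge s^*$, we have $\sigma(v)=1$, and $\rho(v)$ is a constant $\rho_n$ with $|\rho_n\sqrt{H_G}-\ell_n|\le p$. A simple graph with an edge has an eigenvalue at most $-1$, so $\ell_n\ge1$. Hence $\rho_n\asymp\ell_n/\sqrt{nk}$. With the substitution $z=L(v)$, the rest of the integral is, for small $\delta$,
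$$\int_{L(\delta)}^{L(s^*)}\exp\Big(z-\frac{cz}{z^{1-2\gamma}+\rho_nz^{1-\gamma}}\Big)dz.$$

- If $\gamma>1/2$ and $\rho_nL(s^*)^{1-\gamma}\to0$, the integrand is at most $e^{-z}$ for small $\delta$ and large $n$. So (4) holds.
- If $\gamma\le1/2$, the integrand is at least 1 for $c=1$. So (4) fails.
- If $\rho_nL(s^*)^{1-\gamma}\ge c>0$ along a subsequence, the integrand for this $c$ is at least $e^{z-L(s^*)}$. So (4) fails. ∎

### 4.7 Proof of Proposition 3.5

Let $\kappa=V_G/H_G$. By (2),
$$Z(t)=\frac{Z_w(t)+\tau_tZ_{\rm diff}(t)}{\sqrt{1+\tau_t^2}},\qquad \tau_t=\frac{2t-n}{2(n-2)}\sqrt{\frac{\kappa\,\pi_1(t)}{\pi_2(t)}}=-\tau_{n-t}.$$
Suppose $\kappa$ is bounded. Along any subsequence on which it converges, the coefficients converge uniformly on $[\epsilon,1-\epsilon]$ to continuous functions. Theorem 3.1 then gives tightness.

Suppose instead that $\kappa\to\infty$ along a subsequence. Put
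$$t_1=\lceil n/2+n\kappa^{-1/2}\rceil,\qquad t_2=\lceil n/2+n\kappa^{-1/4}\rceil.$$
Then $\tau_{t_2}\to\infty$, while $\tau_{t_1}\asymp1$ because $\kappa=O(n^2)$. Pass to a further subsequence on which $\tau_{t_1}/\sqrt{1+\tau_{t_1}^2}\to\beta\in(0,1)$.

Let $W$ be $\bar Y(1/2)$ for $d=1$. It is a Rademacher sum of variance one, so $\mathbf EW^4\le3$ and $\mathbf P(W^2\ge1/2)\ge1/12$. By (6),
$$Z(t_1)-Z(n-t_1)=2\beta W+o_P(1),\qquad Z(t_2)-Z(n-t_2)=2W+o_P(1).$$
Consider the three increments between the points $n-t_2<n-t_1<t_1<t_2$. At least two of them have absolute value at least $\min(2\beta,1-\beta)|W|+o_P(1)$.

After rescaling by $n$, the four points lie in an interval of length $o(1)$. For fixed $\delta$ and large $n$, a partition with gaps larger than $\delta$ can therefore split at most one of the three increments. Hence, for every small $\delta>0$,
$$w'(Z(\lfloor n\,\cdot\rfloor),\delta)\ge\min(2\beta,1-\beta)|W|+o_P(1),$$
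and tightness fails. ∎
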